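# Solution Operators for Linear Complementarity Problems via a Single Proximal Activation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Schwab and Stein on the emulation of the data-to-solution map of linear complementarity problems by proximal neural networks (ProxNets). The proof combines the Lipschitz stability of the solution with one quadratic identity, and shows that two layers and one iteration suffice, with zero error. We also prove the stated rates directly for networks with ReLU activation only, under the bound on the matrix norm which is used in the original argument. Without such a bound, the ReLU version is false.

## 1 Introduction

Linear complementarity problems (LCPs for short) are the variational inequalities on the nonnegative orthant. They appear upon discretization of obstacle, contact and optimal stopping problems; see [3, 6] and the references there. Neural networks whose activations are proximity operators were related to variational inequalities in [2]. Building on this, Schwab and Stein [10] studied networks which receive the data of a problem as input and return its solution. For linear systems, related complexity bounds are given in [4].

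The main expression rate result of [10] is Theorem 5.8 there. It asserts that one ProxNet of depth $\mathcal O(1+|\log\varepsilon|+\log d)$, iterated $\mathcal O(1+|\log\varepsilon|)$ times, solves all LCPs in a uniformly coercive class in $\mathbb R^d$ to accuracy $\varepsilon$. Its proof uses a convergence theorem for contractive ProxNets, a layerwise perturbation theory, an analysis of the projected Jacobi method, and an imported theorem on product networks [10, Theorems 3.2 and 3.5, Example 5.3, Proposition 5.6].

The proof given here needs none of these. It rests on two facts: *the solution of an LCP is a Lipschitz function of the data*, and *a Lipschitz map is a proximity operator placed between two affine maps*. We prove each in a few lines, and claim neither as new. The first is the classical stability estimate for coercive variational inequalities, cf. [6]. The second belongs to the convex-analytic approach to Kirszbraun's theorem, see [9] and especially [1]. For finite data sets, the potential which we use appears, up to scaling, in [8, Proposition 2.2], and the quadratic identity in [5, Section 2.5]. Our contribution is to observe that these facts imply the theorem of [10] in full.

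The resulting activation is admissible in the sense of [10], but it is adapted to the solution map, and gives a representation rather than an algorithm. The network built in [10] has the additional feature of using only ReLUs. We therefore recover this feature too, by a separate and self-contained argument. There we keep the idea from [10] of running the Jacobi method with approximate products, and replace the perturbation theory by a single recursive inequality.

### 1.1 Layout

Section 2 recalls ProxNets and represents nonexpansive maps by proximal activations. Section 3 states the main theorem and completes its proof. Section 4 treats ReLU activations, and Section 5 summarizes the results.

### 1.2 Notation

We write $\|\cdot\|_2$ for the Euclidean and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Matrices are set in bold, and $\mathbf I$ is the identity. Inequalities between vectors and the ReLU $\varrho(t):=\max(t,0)$ are understood componentwise. Logarithms are natural, and $h^{\circ j}$ is the $j$-fold composition of a map $h$.

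## 2 ProxNets and Nonexpansive Maps

### 2.1 Network Model

For a proper, convex, lower semicontinuous function $\psi$ on a real Hilbert space $\mathcal H$, let
$$\operatorname{prox}_\psi(x):=\operatorname*{argmin}_{y\in\mathcal H}\ \psi(y)+\tfrac12\|y-x\|^2 .$$
The set $\mathcal A(\mathcal H)$ of *proximal activations* consists of those $\operatorname{prox}_\psi$ for which $\psi$ is minimal at $0$. It contains the identity and, for $\mathcal H=\mathbb R^n$, the ReLU.

**Definition 2.1.** A *ProxNet with $m$ layers* is a composition of $m$ maps $x\mapsto R_i(W_ix+b_i)$, where $W_i:\mathcal H_{i-1}\to\mathcal H_i$ is bounded and linear, $b_i\in\mathcal H_i$ and $R_i\in\mathcal A(\mathcal H_i)$. It is a *ReLU ProxNet* if $\mathcal H_i=\mathbb R^{n_i}$ and $R_i=\varrho$ for all $i$. Its *width* is $\max_i\dim\mathcal H_i$.

This is the model [10, Definition 2.2 and Equation (9)] with relaxation parameter $\lambda=1$.

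### 2.2 Exact Representation

**Lemma 2.2.** *Let $\mathcal H,\mathcal K$ be real Hilbert spaces, let $0\in E\subset\mathcal H$, and let $G:E\to\mathcal K$ be $1$-Lipschitz with $G(0)=0$. Then there is $R\in\mathcal A(\mathcal H\oplus\mathcal K)$ such that*
$$R(2p,0)=(p,G(p)),\qquad p\in E.$$

*Proof.* Define $\psi:=\sup_{q\in E}\ell_q$, where
$$\ell_q(u,v):=\langle q,u\rangle-\langle G(q),v\rangle-\tfrac12\|q\|^2+\tfrac12\|G(q)\|^2 .$$
As a supremum of continuous affine functions, $\psi$ is convex and lower semicontinuous. For $p,q\in E$,
$$\ell_p(p,G(p))-\ell_q(p,G(p))=\tfrac12\|p-q\|^2-\tfrac12\|G(p)-G(q)\|^2\ge0. \tag{1}$$
Hence $\psi\ge\ell_p$ everywhere, with equality at $(p,G(p))$. For $p=0$ this reads $\psi\ge0=\psi(0,0)$, so that $R:=\operatorname{prox}_\psi\in\mathcal A(\mathcal H\oplus\mathcal K)$.

The quadratic function $\ell_p+\frac12\|\cdot-(2p,0)\|^2$ has the unique minimizer $(2p,0)-(p,-G(p))=(p,G(p))$. Replacing $\ell_p$ by $\psi$ preserves the value at this point and lowers no other value. The minimizer is therefore unchanged. □

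## 3 Solution Operators for Parametric Matrix LCPs

Fix $\Theta\ge2$ and $d\ge2$. Let $\mathcal P$ be the set of all $(\mathbf A,c)\in\mathbb R^{d\times d}\times\mathbb R^d$ such that $\|c\|_\infty\le\Theta$ and
$$\Theta^{-1}\|x\|_2^2\le x^\top\mathbf Ax\le\Theta\|x\|_2^2,\qquad x\in\mathbb R^d. \tag{2}$$
In particular, $\Theta^{-1}\le\mathbf A_{ii}\le\Theta$. Since $\mathbf A$ is positive definite, the LCP
$$x\ge0,\qquad \mathbf Ax-c\ge0,\qquad x^\top(\mathbf Ax-c)=0 \tag{3}$$
has exactly one solution $x^*=x^*(\mathbf A,c)$, see [3, 6]. As in [10], the matrix enters the network through the vector $z_{\mathbf A}\in\mathbb R^{d^2}$ which lists its entries row by row, with each diagonal entry replaced by its reciprocal.

### 3.1 Lipschitz Stability

**Lemma 3.1.** *On $\mathcal P$ we have $\|x^*\|_2\le\Theta\|c\|_2\le\Theta^2\sqrt d$, and the map $(z_{\mathbf A},c)\mapsto x^*(\mathbf A,c)$ is Lipschitz with constant $L:=2\Theta^5\sqrt d$.*

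*Proof.* Let $x,x'$ solve (3) for $(\mathbf A,c),(\mathbf A',c')\in\mathcal P$. The first claim follows from $\Theta^{-1}\|x\|_2^2\le x^\top\mathbf Ax=x^\top c$. By (3),
$$(x-x')^\top\big((\mathbf Ax-c)-(\mathbf A'x'-c')\big)\le0,$$
and therefore
$$\Theta^{-1}\|x-x'\|_2^2\le(x-x')^\top\mathbf A(x-x')\le(x-x')^\top\big((\mathbf A'-\mathbf A)x'+c-c'\big).$$
As $|s-t|\le\Theta^2|s^{-1}-t^{-1}|$ for $s,t\in(0,\Theta]$, we have $\|\mathbf A-\mathbf A'\|_F\le\Theta^2\|z_{\mathbf A}-z_{\mathbf A'}\|_2$. Thus
$$\|x-x'\|_2\le\Theta^5\sqrt d\,\|z_{\mathbf A}-z_{\mathbf A'}\|_2+\Theta\|c-c'\|_2 .\qquad\square$$

### 3.2 The Main Theorem

The following is [10, Theorem 5.8], with the last sentence added. The term printed there as $\log(|\varepsilon|)$ has to be read as $|\log\varepsilon|$.

**Theorem 3.2.** *For every $\varepsilon>0$ there are a ProxNet $\Phi:\mathbb R^d\oplus\mathbb R^{d^2}\oplus\mathbb R^d\to\mathbb R^d$ with $m$ layers and $k_\varepsilon\in\mathbb N$ such that, for all $(\mathbf A,c)\in\mathcal P$ and $\|x^0\|_2\le\Theta$, the iterates $x^k:=\Phi(x^{k-1},z_{\mathbf A},c)$ satisfy*
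$$\|x^*-x^{k_\varepsilon}\|_2\le\varepsilon. \tag{4}$$
*With $C_1$ depending only on $\Theta$ and an absolute constant $C_2$, it holds that*
$$k_\varepsilon\le C_1(1+|\log\varepsilon|),\qquad m\le C_2(1+|\log\varepsilon|+\log d). \tag{5}$$
*In fact, one may take $m=2$ and $k_\varepsilon=1$, with $x^1=x^*$.*

*Proof.* Set $p(z,c):=L(z-z_{\mathbf I},c)$. By Lemma 3.1, the map
$$G:\ p(z_{\mathbf A},c)\mapsto x^*(\mathbf A,c),\qquad(\mathbf A,c)\in\mathcal P,$$
is $1$-Lipschitz, and $G(0)=x^*(\mathbf I,0)=0$. Take $R$ from Lemma 2.2, let $P(u,v):=v$, and define
$$\Phi(x,z,c):=P\,R\big(2p(z,c),0\big).$$
This is a ProxNet with two layers, whose activations are $R$ and the identity. It satisfies $\Phi(x,z_{\mathbf A},c)=x^*(\mathbf A,c)$ for all $x\in\mathbb R^d$ and $(\mathbf A,c)\in\mathcal P$. □

## 4 ProxNets with ReLU Activation

We now prescribe the activation $\varrho$ and consider the class
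$$\mathcal P_0:=\{(\mathbf A,c)\in\mathcal P:\ \|\mathbf A\|_2\le\Theta\}.$$
For symmetric matrices the added condition follows from (2). It is used tacitly in the proof of [10, Theorem 5.8], both to choose the relaxation parameter and to bound the entries of $\mathbf A$. Subsection 4.3 shows that it cannot be omitted.

### 4.1 Approximate Multiplication

We use the sawtooth construction of Yarotsky [11], with the trade-off between width and depth known from [7, Section 5].

**Lemma 4.1.** *Let $N\ge2$ and $n\ge1$ be integers and let $M>0$. There is a map $(s,t)\mapsto s\odot t$, given by $n$ ReLU layers of width $4N+4$ followed by an affine map, such that*
$$|s\odot t-st|\le M^2N^{-2n},\qquad s,t\in[-M,M].$$

*Proof.* On $[-1,1]$, let $h(t):=\operatorname{dist}(Nt,2\mathbb Z)\in[0,1]$ and $g(t):=t^2-N^{-2}h(t)^2$. Between consecutive multiples of $1/N$, the function $h$ is affine with slope $\pm N$, so $g$ is affine there as well. Being continuous, both are linear combinations of $1$ and the $2N$ functions $\varrho(t-l/N)$, $-N\le l<N$. Iterating the identity $t^2=g(t)+N^{-2}h(t)^2$ gives
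$$0\le t^2-S(t)\le N^{-2n},\qquad S(t):=\sum_{j=0}^{n-1}N^{-2j}g(h^{\circ j}(t)).$$
The function $S$ is computed by $n$ layers of $2N+2$ neurons, two of which carry the partial sum by means of $y=\varrho(y)-\varrho(-y)$. Now put $s\odot t:=M^2\big(S(\frac{s+t}{2M})-S(\frac{s-t}{2M})\big)$. □

### 4.2 Expression Rates

**Theorem 4.2.** *With $\mathcal P_0$ in place of $\mathcal P$, the assertions (4) and (5) hold for a ReLU ProxNet of width $\mathcal O(\Theta d^3)$, with $C_2=29$.*

*Proof.* Let $\mathbf D$ be the diagonal part of $\mathbf A$ and let $\|x\|_{\mathbf D}:=\|\mathbf D^{1/2}x\|_2$, so that $\Theta^{-1/2}\|x\|_2\le\|x\|_{\mathbf D}\le\Theta^{1/2}\|x\|_2$. Set $\omega:=\Theta^{-6}$ and $\kappa:=\Theta^{-8}/2$. By (3), $x^*$ is a fixed point of the projected Jacobi step
$$T(x):=\varrho\big(x-\omega\mathbf D^{-1}(\mathbf Ax-c)\big).$$
The matrix $\mathbf B:=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ satisfies $v^\top\mathbf Bv\ge\Theta^{-2}\|v\|_2^2$ and $\|\mathbf B\|_2\le\Theta^2$. Hence $\|\mathbf I-\omega\mathbf B\|_2^2\le1-2\omega\Theta^{-2}+\omega^2\Theta^4=1-2\kappa$. Since $\varrho$ acts componentwise, it is nonexpansive for $\|\cdot\|_{\mathbf D}$, and so
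$$\|T(x)-x^*\|_{\mathbf D}\le(1-\kappa)\|x-x^*\|_{\mathbf D}. \tag{6}$$

Take $\odot$ from Lemma 4.1 with
$$N:=\lceil d\Theta\rceil,\qquad M:=N^7,\qquad n:=13+\big\lceil|\log\varepsilon|/\log N\big\rceil .$$
Its error is at most $\delta:=N^{-12}\min(\varepsilon,1)$. Define
$$\widetilde T(x)_i:=\varrho\Big((1-\omega)x_i-\omega\Big[\frac1{\mathbf A_{ii}}\odot\Big(\sum_{j\ne i}\mathbf A_{ij}\odot x_j-c_i\Big)\Big]\Big).$$
As a function of $(x,z_{\mathbf A},c)$, this is a ReLU ProxNet of width $\mathcal O(d^2N)$ with $2n+1$ layers: $n$ for the inner products, $n$ for the outer ones, and one for the final $\varrho$. Inputs are carried along by $y=\varrho(y)-\varrho(-y)$.

We have $d,\Theta\le N/2$, so Lemma 3.1 gives $\|x^*\|_2\le N^2/2$ and $\|x^0-x^*\|_2\le N^2$. Thus $x^0$ lies in the ball $\mathcal B:=\{x:\|x-x^*\|_{\mathbf D}\le N^3\}$. For $x\in\mathcal B$ we have $\|x\|_2\le N^5$, so all arguments of $\odot$ are bounded in modulus by $d(\Theta N^5+1)+\Theta\le M$. Each component of $\widetilde T(x)-T(x)$ is then at most $\delta+\Theta(d-1)\delta\le N\delta$ in modulus. As $\kappa\ge N^{-8}$, it follows that
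$$\|\widetilde T(x)-T(x)\|_{\mathbf D}\le N^2\delta\le\kappa\eta,\qquad\eta:=N^{-2}\min(\varepsilon,1).$$
Together with (6), this yields
$$\|\widetilde T(x)-x^*\|_{\mathbf D}\le(1-\kappa)\|x-x^*\|_{\mathbf D}+\kappa\eta,\qquad x\in\mathcal B. \tag{7}$$
Since $\eta\le N^3$, inequality (7) shows that $\widetilde T$ maps $\mathcal B$ into itself. We may therefore iterate it, and obtain
$$\|\widetilde T^{\circ j}(x^0)-x^*\|_2\le\Theta e^{-\kappa j}\|x^0-x^*\|_2+\frac\varepsilon2\le N^3e^{-\kappa j}+\frac\varepsilon2. \tag{8}$$

Finally, set
$$r:=\lceil\log d\rceil,\qquad\Phi(\cdot,z_{\mathbf A},c):=\widetilde T^{\circ r},\qquad k_\varepsilon:=\Big\lceil\frac{\log(2N^3)+|\log\varepsilon|}{\kappa r}\Big\rceil .$$
Then (8) with $j=rk_\varepsilon$ gives (4). The bound on $k_\varepsilon$ in (5) follows from $\log N\le r+\log(2\Theta)$. Since $r\le1+\log d\le2\log N$, the number of layers is
$$m=r(2n+1)\le29(1+\log d)+4|\log\varepsilon|.\qquad\square$$

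**Remark 4.3.** The wide layers and the grouping of $r$ steps serve only to make $C_2$ independent of $\Theta$ and $C_1$ independent of $d$. One may instead take $r=1$ and reach the accuracy $\delta$ by Lemma 4.1 with $2$ in place of $N$. This gives width $\mathcal O(d^2)$, depth $\mathcal O(\log(d\Theta)+|\log\varepsilon|)$ and $k_\varepsilon=\mathcal O(\Theta^8(\log(d\Theta)+|\log\varepsilon|))$. If $\|c\|_2\le\Theta$, then $\|x^0-x^*\|_2\le\Theta+\Theta^2$, and the first inequality in (8) removes $d$ from the last bound. The estimate $\|\omega\mathbf D^{-1}c\|_2\le\omega\Theta^2$ used in [10] corresponds to this case.

**Remark 4.4.** The weighted norm is needed, because the Euclidean bound $\|\mathbf I-\omega\mathbf D^{-1}\mathbf A\|_2<1$ of [10, Example 5.3] can fail for every $\omega>0$. For the positive definite matrix $\mathbf A=\begin{pmatrix}1&2\\2&9\end{pmatrix}$ and $v=(1,-1)^\top$, one has $v^\top\mathbf D^{-1}\mathbf Av=-2/9<0$.

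### 4.3 Necessity of a Norm Bound

Condition (2) does not restrict the skew-symmetric part of $\mathbf A$. This is harmless in Theorem 3.2, but not for ReLU networks. The next result is not used in the preceding proofs.

**Proposition 4.5.** *Let $d\ge4$ and $\varepsilon<1/2$. No ReLU ProxNet satisfies (4) on all of $\mathcal P$, whatever its size and the value of $k_\varepsilon$.*

*Proof.* Padding with an identity block, we may assume $d=4$. For $s,t\ge0$, let $c=(1,0,0,0)^\top$ and
$$\mathbf A=\begin{pmatrix}1&s&0&0\\-s&1&t&0\\0&-t&1&s\\0&0&-s&1\end{pmatrix},\qquad x^*=\frac1{(1+s^2)^2+t^2}\begin{pmatrix}1+s^2+t^2\\s(1+s^2)\\st\\s^2t\end{pmatrix}.$$
Then $(\mathbf A,c)\in\mathcal P$, $x^*\ge0$ and $\mathbf Ax^*=c$, so $x^*$ solves (3). Along the parabola $t=\mu s^2$ with $\mu>0$, we have $x_1^*\to\mu^2/(1+\mu^2)$ as $s\to\infty$.

Suppose that (4) holds, and take $x^0=0$. Since $z_{\mathbf A}$ is affine in $(s,t)$, the first component $f(s,t)$ of $x^{k_\varepsilon}$ is affine on each cell of a finite arrangement of lines. The eventual sign of an affine function along $t=\mu s^2$ does not depend on $\mu$. Hence all these parabolas eventually lie in the same cell. On this cell $f$ is affine and bounded along a parabola, so it equals a constant $\alpha$. Then $|\alpha-\mu^2/(1+\mu^2)|\le\varepsilon$ for all $\mu>0$, which forces $\varepsilon\ge1/2$. □

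## 5 Conclusions

We derived [10, Theorem 5.8] from the Lipschitz stability of LCPs and the identity (1). On the whole class $\mathcal P$, the solution operator is exactly a two-layer ProxNet. The logarithmic rates thus become informative when the activation is prescribed. For the ReLU they follow from the recursion (7) on the class $\mathcal P_0$, with width independent of $\varepsilon$. Without a bound on the matrix norm, uniform ReLU approximation fails in every dimension $d\ge4$.
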